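# A Square-Root Law for Highlighted Maps in Finite-State Monte Carlo Localization Among Look-Alike Aisles

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A highlighted map is a map whose shades are altered offline so that Monte Carlo localization (MCL) performs better with the same online computation. This article determines how much such a map can gain when a robot must decide which of several look-alike aisles it occupies. In our model, poses and readings take finitely many values, every reading has positive probability, the aisles share a mixing motion model and do not communicate, and multinomial resampling is used at every step. With the true likelihood, $N$ particles lose the correct aisle with probability at least $c/N$. If some map identifies the aisles at an exponential rate with infinitely many particles, then an explicit map reduces the loss probability to $e^{-c\sqrt N}$. Conversely, weights computed from the pose and the entire reading history cannot do better than $e^{-C\sqrt N}$, provided that their contrast within each aisle is bounded or the motion kernel is positive. Highlighting thus lowers the number of particles needed for failure probability $\delta$ from order at least $1/\delta$ to order exactly $\log^2(1/\delta)$. For two places without motion, we find the exact constant in the optimal exponent.

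**INDEX TERMS** Highlighted map, Monte Carlo localization, particle filters, perceptual aliasing, error exponents.

## I. INTRODUCTION

A robot in a warehouse often has to choose among places that look almost the same. MCL [1], [2] represents the candidates by particles, weights them with a map, and resamples them. If all particles in the correct place disappear, later measurements cannot bring them back.

Yoshimura, Maruta, Fujimoto, Sato, and Kobayashi [3] proposed treating the map as a design variable of the finite-particle algorithm. They optimized its shades by reinforcement learning, proved convergence to a local optimum for recorded data under technical conditions, and observed better localization. Their work raises a basic question. The true likelihood is optimal with infinitely many particles, so how much can a deliberately incorrect one gain with finitely many? They also left open guarantees for future data and for disturbances.

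The loss of hypotheses in symmetric environments is well documented. Clustering [4] and niching [5] counter it by changing the online algorithm. Smoothing the likelihood is an established practical remedy [2], [6]. Modified likelihoods have also been analyzed as protection against a misspecified sensor [7], [8]; for a correctly specified sensor, [8] bounds the error that the modification introduces. Time-uniform error bounds for particle filters [9], [10] rely on forgetting of the initial condition, which fails between aisles that do not communicate. We know of no earlier result giving the best failure rate over all weight functions.

The closest mathematical work concerns fixation in Wright–Fisher populations under fluctuating selection. Diffusion and WKB approximations for two types appear in [11]–[13], including power laws in the population size. There, the selection is given, whereas here it is designed and acts on moving hidden states. Our question also resembles hypothesis testing with finite memory [14], except that resampling prescribes how the memory is updated.

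The idea of the solution can be described informally. Give all aisles the same background map, and add differences of size $\beta$. A decision then takes about $1/\beta$ scans. The sensor is misleading over this period with probability $e^{-c/\beta}$, and resampling overturns the evidence with probability $e^{-cN\beta}$. The two risks balance at $\beta=N^{-1/2}$.

For the finite model of Section II, we prove the following.

- Under an identifiability condition, an explicit highlighted map fails with probability at most $e^{-c\sqrt N}$. It can be learned from one run per aisle, and it tolerates a small fraction of corrupted scans in each window of about $\sqrt N$ steps.
- Every weighting rule that does not inspect the particle set fails with probability at least $e^{-C\sqrt N}$, if its contrast within aisles is bounded or the motion kernel is positive.
- The true likelihood fails with probability at least $c/N$.
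- For two places without motion, the optimal constant is given by a finite-dimensional maximization.

Section II states the problem. Section III constructs the map and presents the general bounds, and Section IV gives the exact constant. Section V concludes, and the appendices contain the proofs.

*Notation:* We write $z_{1:n}=(z_1,\dots,z_n)$ and $\eta(f)=\sum_x\eta(x)f(x)$. The indicator of aisle $\theta$ is $1_\theta$, and $\mathrm{KL}$ denotes relative entropy. Logarithms of vectors are taken componentwise. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

## II. PROBLEM FORMULATION

### A. LOOK-ALIKE AISLES

A pose is $x=(\theta,y)$, where $\theta\in\{1,\dots,K\}$ is an aisle, $K\ge2$, and the local pose $y$ lies in a finite set $\mathcal Y$. The robot stays in its aisle, and $y_t$ is a Markov chain with transition matrix $Q$. Given the poses, the readings $z_t$ are independent and have laws $p(\cdot\mid\theta,y_t)$ on a finite set $\mathcal Z$. The following conditions are assumed throughout.

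**(A1)** There are $r_0\in\mathbb N$ and $\varepsilon>0$ such that all entries of $Q^{r_0}$ are at least $\varepsilon$.

**(A2)** $p(z\mid\theta,y)\ge p_{\min}>0$ for all $z,\theta,y$.

The initial local pose has the stationary law $\nu$ of $Q$. We write $\mathbb P_\theta,\mathbb E_\theta$ when the true aisle is $\theta$, and $p_\theta(z_{1:n})$ for the corresponding probability of the readings.

### B. MONTE CARLO LOCALIZATION

We use the basic MCL of [3, Algorithm 1]. Let $g>0$ be a weight function, and set $G_t(x)=g(z_t,x)$. At time $t$, the $N$ particles are drawn conditionally independently from a law $\Phi_t$. Their empirical law is $\eta_t$, and

$$
\Phi_1(\theta,y)=\frac{\nu(y)}K,\qquad
\Phi_{t+1}(f)=\frac{\eta_t(G_t\,Qf)}{\eta_t(G_t)}, \tag{1}
$$

where $Q$ acts on the local pose. This is multinomial resampling followed by motion.

The weights have *contrast at most $\Gamma$* if $G_t(\theta,y)\le\Gamma G_t(\theta,y')$ for all $t,\theta,y,y'$ and all readings. This does not restrict ratios between different aisles.

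### C. MEASUREMENT MODEL AND MAP

Each aisle has its own $D$ map cells, which contain all endpoints of scans projected from that aisle. Let $\phi_j(z,y)$ count the endpoints in cell $j$ when scan $z$ is projected from $y$. The total $\ell(z)=\sum_j\phi_j(z,y)$ does not depend on $y$. Cells that are never hit are discarded, and $D\ge1$.

The likelihood field model [3, Eq. (2)] multiplies factors $\kappa_2m(\theta,j)+\kappa_3$, where $m(\theta,j)$ is a cell value and $\kappa_2,\kappa_3$ are positive constants. Writing $w_\theta(j)$ for the logarithm of this factor gives

$$
g(z,\theta,y)=\exp\langle w_\theta,\phi(z,y)\rangle. \tag{2}
$$

We call $(w_1,\dots,w_K)\in(\mathbb R^D)^K$ a map. Adding one constant to all its entries does not change MCL, so the cell values can always be made positive. With one cell for each pair $(z,y)$, (2) includes every positive weight function.

### D. MAP DESIGN PROBLEM

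At each step, all particles choose the same parent with probability at least $N^{1-N}$. Hence, almost surely, only one aisle eventually remains occupied. Define

$$
F_N(g)=\max_\theta\mathbb P_\theta(\text{aisle }\theta\text{ eventually has no particles}). \tag{3}
$$

**Problem 1:** Determine how small $F_N$ can be made by choosing the map, and construct a map attaining that rate.

If the reward in [3] is the fraction of particles in the correct aisle, then $1-F_N$ is its long-run expected average for the worst aisle. The expectation here includes fresh readings.

## III. HIGHLIGHTED MAP GENERATION

### A. REDUCTION TO HIT DISTRIBUTIONS

For $w\in\mathbb R^D$, define

$$
\psi(w;z_{1:n})=\log\sum_{y_{1:n}}\nu(y_1)\prod_{t<n}Q(y_t,y_{t+1})\prod_{t\le n}e^{\langle w,\phi(z_t,y_t)\rangle}. \tag{4}
$$

By the Furstenberg–Kesten theorem [15], $\psi/n$ converges under $\mathbb P_\theta$, almost surely and in mean, to a constant $L_\theta(w)$. Our identifiability condition is the following.

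**(A3)** There is a map $(\bar w_1,\dots,\bar w_K)$ with $L_\theta(\bar w_\theta)>L_\theta(\bar w_{\theta'})$ whenever $\theta'\ne\theta$.

With infinitely many particles, the mass of aisle $\theta'$ is proportional to $e^{\psi(\bar w_{\theta'};z_{1:n})}$. Thus (A3) says that some map makes the wrong aisles decay exponentially in that limit.

For a background $w_0\in\mathbb R^D$, define the *hit distribution*

$$
\mu_\theta=\frac{\nabla L_\theta(w_0)}{\bar\ell_\theta},\qquad \bar\ell_\theta=\mathbb E_\theta\ell(z_1)>0. \tag{5}
$$

It records how often each cell is hit when scans from aisle $\theta$ are aligned using only the background.

**Proposition 1:** Under (A1) and (A2), the following hold.

(a) Each $L_\theta$ is convex and real analytic, and $\mu_\theta$ is a strictly positive probability vector.

(b) Under (A3), $\mu_1,\dots,\mu_K$ are distinct for Lebesgue-almost every $w_0$.

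(c) Condition (A3) holds if the true likelihood has the form (2) and the reading processes of the aisles have distinct laws.

**Proof:** See Appendix A.

Some identifiability is necessary. If two aisles have the same reading law, the particle system has the same law in both, and hence $F_N\ge1/2$.

### B. METHOD OF GENERATING THE MAP

1) Choose a background $w_0$. For example, take the logarithmic shades of the repeated structure and add an arbitrarily small random perturbation with a density.
2) Record $T$ scans in each aisle. The true local poses are not needed.
3) For the record from aisle $\theta$, compute $\hat\mu_\theta=\nabla\psi(w_0;z_{1:T})/\sum_t\ell(z_t)$ by one forward–backward pass.
4) Put $h_\theta=\log\hat\mu_\theta$ and output

$$
w_\theta=w_0+\frac{h_\theta}{\sqrt N}. \tag{6}
$$

Relative to the other aisles, a cell is raised if it is hit more often and lowered if it is hit less often. This agrees with the observation in [3] that both an object and its absence can serve as landmarks.

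### C. THEORETICAL ANALYSIS

The first theorem gives the performance of (6).

**Theorem 1:** Assume (A1)–(A3). For almost every $w_0$, there are $c,C,\alpha,\varepsilon_0>0$ and $N_0$ with the following properties.

(a) If $N\ge N_0$ and $\|h_\theta-\log\mu_\theta\|_\infty\le\varepsilon_0$ for all $\theta$, then the map (6) satisfies, for every $\theta$,

$$
\mathbb P_\theta(\text{all particles are in aisle }\theta\text{ for all }t\ge CN)\ge1-e^{-c\sqrt N}. \tag{7}
$$

In particular, $F_N\le e^{-c\sqrt N}$.

(b) Inequality (7) remains true if at most $\alpha\sqrt N$ of any $\lceil\sqrt N\rceil$ consecutive readings are replaced arbitrarily. The replacements may depend on the whole true trajectory and all readings, but not on the random numbers used by MCL.

(c) The vectors obtained in Section III-B satisfy the tolerance in (a) with probability at least $1-Ce^{-cT}$.

**Proof:** See Appendix B.

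The training length does not depend on $N$. The second theorem shows that the order $\sqrt N$ is optimal in a much larger class than fixed maps.

**Theorem 2:** Assume (A1) and (A2). Let $G_t(x)=g_{N,t}(z_{1:t},x)$ be arbitrary positive weights, and assume one of the following.

**(A4)** The weights have contrast at most $\Gamma$.

**(A5)** Every entry of $Q$ is positive.

Then $F_N\ge e^{-C\sqrt N}$ for $N\ge N_0$. The constants depend only on $Q$, $p_{\min}$, and, in case (A4), $\Gamma$.

**Proof:** See Appendix C.

The weights may, for example, use the output of an exact Bayes filter running alongside MCL. Condition (A4) holds for cell values in a fixed compact interval above $-\kappa_3/\kappa_2$, the setting discussed in the convergence analysis of [3].

The third theorem concerns a perfectly calibrated measurement model.

**Theorem 3:** Assume (A1) and (A2), and let $g(z,x)=p(z\mid x)$. For all sufficiently large $N$,

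$$
F_N\ge\frac{p_{\min}}{32N}. \tag{8}
$$

**Proof:** See Appendix D.

**Corollary 1:** Assume (A1)–(A3), and fix $\Gamma>1$. As $\delta\to0$, the least $N$ for which some map of contrast at most $\Gamma$ has $F_N\le\delta$ is $\Theta(\log^2(1/\delta))$. Under (A5), the contrast restriction can be dropped. The true likelihood requires $N=\Omega(1/\delta)$.

**Proof:** Choose an admissible $w_0$ sufficiently close to zero. Then (6) has contrast at most $\Gamma$ for large $N$. The initial sample gives $F_N\ge(1-1/K)^N$ for all weights, so the required $N$ tends to infinity as $\delta\to0$. Now apply Theorems 1–3. ∎

## IV. EXACT RATE FOR TWO PLACES

Let $K=2$ and $|\mathcal Y|=1$. The readings are then independent with law $P_1$ or $P_2$, where $P_1\ne P_2$. A weight function acts only through

$$
h(z)=\sqrt N\log\frac{g(z,1)}{g(z,2)}. \tag{9}
$$

Suppose $P(h)>0$. For $0<u<1$, put $q=u(1-u)$ and let $v(u)$ be the unique positive root of

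$$
\log P(e^{-vqh})+\tfrac12v^2q=0. \tag{10}
$$

Define $I(P,h)=\int_0^{1/2}v(u)\,du$, and set $I(P,h)=0$ if $P(h)\le0$. Equation (10) is of the WKB type used in [12], [13].

**Theorem 4:** In this setting, assume (A2). Taking the infimum over all positive $g(z,\theta)$,

$$
\lim_{N\to\infty}\frac{-\log\inf_gF_N(g)}{\sqrt N}
=I^*:=\max_{h\in\mathbb R^{\mathcal Z}}\min\{I(P_1,h),I(P_2,-h)\}. \tag{11}
$$

Every maximizer attains this rate through (9) and is a strictly increasing function of $P_1(z)/P_2(z)$. With the Bhattacharyya distance $B=-\log\sum_z\sqrt{P_1(z)P_2(z)}$,

$$
\sqrt{2B}\le I^*\le\pi\sqrt B. \tag{12}
$$

The weights $g(z,\theta)=P_\theta(z)^{1/\sqrt{2BN}}$ have exponent at least $\sqrt{2B}$.

**Proof:** See Appendix E.

For two places, the optimal number of particles is therefore $(1+o(1))\log^2(1/\delta)/(I^*)^2$.

## V. CONCLUSION

For identifiable look-alike aisles in a finite model, highlighting improves the failure probability of basic MCL from at least $c/N$ to $e^{-\Theta(\sqrt N)}$. This order is optimal under (A4) or (A5). An explicit map attains it, with guarantees for fresh and partly corrupted data.

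The results are asymptotic and concern the choice of aisle. Within an aisle, (6) differs from the chosen background by $O(N^{-1/2})$, and we make no optimality claim about local accuracy. Continuous poses, other resampling schemes, and the converse without (A4) or (A5) are not covered.

## APPENDIX A: PRELIMINARY LEMMAS AND PROOF OF PROPOSITION 1

For fixed readings, put $A_tf=G_t\,Qf$ and $A_{s,t}=A_s\cdots A_{t-1}$, with $A_{t,t}$ the identity.

**Lemma 1:** (a) If the contrast is at most $\Gamma$, then $A_{s,t}1(\theta,y)\le\kappa A_{s,t}1(\theta,y')$, where $\kappa=\Gamma^{r_0}/\varepsilon$.

(b) For $w$ in a bounded set, changing one reading changes $\nabla\psi(w;z_{1:n})$ by at most a constant independent of $n$.

**Proof:** (a) For $t-s<r_0$, the ratio is at most $\Gamma^{r_0}$. Otherwise, work in aisle $\theta$ and put $f=A_{s+r_0,t}1$. For every $y$,

$$
\varepsilon\Big(\prod_{r=s}^{s+r_0-1}\min G_r\Big)\sum_{y'}f(y')
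\le A_{s,t}1(\theta,y)\le
\Big(\prod_{r=s}^{s+r_0-1}\max G_r\Big)\sum_{y'}f(y').
$$

(b) The normalized summands of (4) define an inhomogeneous Markov chain, and $\nabla\psi$ is its expectation of $\sum_t\phi(z_t,y_t)$. The estimate in (a), with $t=n+1$, bounds its $r_0$-step transition probabilities below by $\kappa^{-1}f(y')/\sum f$, whatever the starting point. Each such transition contracts total variation by a factor $1-1/\kappa$. Covariances of bounded functions of $y_s$ and $y_t$ thus decay exponentially in $|t-s|$.

To change $z_s$, interpolate linearly between the two log-weights at time $s$. The contrast stays bounded. The derivative of the expectation of $\sum_t\phi(z_t,y_t)$ is a sum of covariances with a bounded function of $y_s$, so it is bounded uniformly in $n$. The direct change in $\phi(z_s,\cdot)$ is also bounded. ∎

**Lemma 2:** (a) If changing one reading changes $\Psi(z_{1:n})$ by at most $b$, then for $a>0$,

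$$
\mathbb P_\theta(|\Psi-\mathbb E_\theta\Psi|\ge a)\le2e^{-ca^2/(nb^2)}.
$$

(b) If aisles $\theta,\theta'$ have different reading laws, then $R_t=p_\theta(z_{1:t})/p_{\theta'}(z_{1:t})$ satisfies $\mathbb P_{\theta'}(R_t>e^{-ct})\to0$ for some $c>0$.

**Proof:** (a) Reveal the pairs $(y_t,z_t)$ in order. By (A1), two continuations can be coupled to meet with probability at least $\varepsilon$ in each $r_0$ steps and to agree afterward. The increments of the Doob martingale are therefore at most $b(1+r_0/\varepsilon)$. Apply Azuma's inequality.

(b) Some finite word has different probabilities in the two aisles. Applying (a) to its frequency gives events $\mathcal E_t$, determined by $z_{1:t}$, with $\mathbb P_{\theta'}(\mathcal E_t)\to1$ and $\mathbb P_\theta(\mathcal E_t)\le e^{-2ct}$ for large $t$. Then $\mathbb P_{\theta'}(\mathcal E_t,\,R_t>e^{-ct})\le e^{ct}\mathbb P_\theta(\mathcal E_t)\to0$. ∎

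The next lemma is the standard Feynman–Kac martingale decomposition [9].

**Lemma 3:** Fix the readings and $s<t$. For $s\le r\le t$, put

$$
\Pi_r=\prod_{k=s}^{r-1}\eta_k(G_k),\qquad M_r(f)=\Pi_r\Phi_r(A_{r,t}f).
$$

Then $M_r(f)$ is a martingale with respect to the particle history before time $r$, and

$$
M_{r+1}(f)-M_r(f)=\Pi_r(\eta_r-\Phi_r)(A_{r,t}f). \tag{13}
$$

**Proof:** By (1), $M_{r+1}(f)=\Pi_r\eta_r(A_{r,t}f)$. The conditional mean of $\eta_r$ is $\Phi_r$. ∎

**Proof of Proposition 1:** We use the following case of Ruelle's theorem [16]. Let a homeomorphism $\sigma$ of a compact metric space preserve a probability $P$. The exponent

$$
\lim_n\frac1n\int\log\|\mathsf T(\sigma^{n-1}\omega)\cdots\mathsf T(\omega)\|\,dP(\omega)
$$

is real analytic in $\mathsf T$ on the set of continuous functions into strictly positive square matrices, equipped with the uniform norm.

(a) Products of $r_0$ matrices $\operatorname{diag}(e^{\langle w,\phi(z_t,\cdot)\rangle})Q$ are strictly positive and analytic in $w$. Apply the theorem to their transposes and the $r_0$-fold shift on two-sided reading sequences. The exponent is $r_0L_\theta(w)$, so $L_\theta$ is analytic.

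By (4), $L_\theta$ is convex and nondecreasing in each coordinate. Adding $a$ to every coordinate adds $a\bar\ell_\theta$ to it, so the entries of $\mu_\theta$ sum to one. Jensen's inequality gives

$$
L_\theta(w)\ge\Big\langle w,\ \mathbb E_\theta\sum_y\nu(y)\phi(z_1,y)\Big\rangle,
$$

and the second vector is strictly positive. Hence $L_\theta\to\infty$ as any one coordinate tends to $+\infty$. If a partial derivative vanished, convexity and monotonicity would make $L_\theta$ constant on a half-line in that coordinate. Analyticity would make it constant on the whole line, a contradiction.

(b) By (A3), the analytic function $L_\theta/\bar\ell_\theta-L_{\theta'}/\bar\ell_{\theta'}$ is strictly larger at $\bar w_\theta$ than at $\bar w_{\theta'}$. Its gradient $\mu_\theta-\mu_{\theta'}$ therefore vanishes only on a null set. Take the union over pairs.

(c) Let $\bar w$ represent the true likelihood. Then $e^{\psi(\bar w_\theta;z_{1:n})}=p_\theta(z_{1:n})$, and Lemma 2(b) gives (A3). ∎

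## APPENDIX B: PROOF OF THEOREM 1

Fix $w_0$ for which the hit distributions are distinct, and set

$$
d=\min_{\theta\ne\theta'}\bar\ell_\theta\,\mathrm{KL}(\mu_\theta\|\mu_{\theta'})>0,\qquad
\varepsilon_0=\frac d{8\max_\theta\bar\ell_\theta},\qquad \beta=N^{-1/2}.
$$

Let $\kappa$ be a constant from Lemma 1(a) valid on the unit ball around $w_0$. This ball contains all $w_\theta$ for large $N$. Choose an integer $J$ with $\kappa^2e^{-Jd/4}\le1/16$. Divide time into blocks of length $n=J\lceil\sqrt N\rceil$, so that $J\le n\beta\le2J$. Let $\theta$ be the true aisle.

*Step 1: The readings favor the true aisle.* For the readings $z$ of one block and $\theta'\ne\theta$, put

$$
S_{\theta'}=\psi(w_{\theta'};z)-\psi(w_\theta;z)
=\beta\int_0^1\big\langle\nabla\psi(w_\theta+\lambda(w_{\theta'}-w_\theta);z),\,h_{\theta'}-h_\theta\big\rangle\,d\lambda.
$$

When differentiable convex functions converge pointwise to a differentiable function, their gradients converge locally uniformly [17, Theorem 25.7]. Applying this to $\mathbb E_\theta\psi/n$ gives, uniformly over the permitted $h$,

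$$
\frac{\mathbb E_\theta S_{\theta'}}{n\beta}
=\bar\ell_\theta\langle\mu_\theta,h_{\theta'}-h_\theta\rangle+o(1)\le-\frac{3d}4+o(1).
$$

By Lemma 1(b), changing one reading changes $S_{\theta'}$ by at most $C_1\beta$. Lemma 2(a) shows that $S_{\theta'}\le-n\beta d/2$ for all $\theta'\ne\theta$, except with probability $2Ke^{-cn}$.

Set $\alpha=d/(4C_1)$. A block contains at most $\alpha n$ replacements, which add at most $n\beta d/4$. Thus, except with the same probability, the readings supplied to MCL satisfy

$$
S_{\theta'}\le-Jd/4\qquad(\theta'\ne\theta). \tag{14}
$$

Call such a block *good*.

*Step 2: Resampling has little effect within a block.* Condition on all supplied readings, and apply Lemma 3 to the block $s,\dots,t-1$, where $t=s+n$. Log-weights at the same local pose in different aisles differ by $O(\beta)$, and $n\beta\le2J$. Together with Lemma 1(a), this gives a constant $\kappa'$ such that

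$$
\max_xA_{r,t}1(x)\le\kappa'\min_xA_{r,t}1(x)\qquad(s\le r\le t).
$$

Let $1_W=1-1_\theta$ and $\gamma=1/(4(K+1))$. Call the block *accurate* if

$$
|M_r(f)-M_s(f)|<\gamma M_s(1)\qquad(s\le r\le t,\ f\in\{1_\theta,1_W\}). \tag{15}
$$

Stop at the first violation. Before it, $M_r(1)\le2M_s(1)$. By (13), each increment is then a sum of $N$ conditionally independent centered variables, each with range at most

$$
\frac{\Pi_r\max A_{r,t}1}N\le\frac{\kappa'M_r(1)}N\le\frac{2\kappa'M_s(1)}N.
$$

The Azuma–Hoeffding inequality for the two stopped martingales bounds the conditional probability of an inaccurate block by

$$
4\exp\Big(-\frac{\gamma^2N}{2\kappa'^2n}\Big). \tag{16}
$$

*Step 3: The wrong aisles die out.* Put $o_r=\Phi_r(1_W)/\Phi_r(1_\theta)$, so that $o_1=K-1$. In a good block, (14) and Lemma 1(a) give

$$
M_s(1_W)\le\frac{o_s}{16}M_s(1_\theta).
$$

If $o_s\le K$, it follows that $\gamma M_s(1)\le M_s(1_\theta)/4$. If the block is also accurate, then $M_t(1_\theta)\ge\frac34M_s(1_\theta)$ and

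$$
o_t=\frac{M_t(1_W)}{M_t(1_\theta)}\le\frac43\Big(\frac K{16}+\frac14\Big)\le K.
$$

Since $M_r(1_W)$ is a nonnegative martingale, we also have

$$
\mathbb E[o_t1_{\text{accurate}}\mid\text{past}]\le\frac43\frac{M_s(1_W)}{M_s(1_\theta)}\le\frac{o_s}{12}.
$$

The conditional probability of drawing any wrong particle at time $t$ is at most $No_t$. Iterating over $k$ blocks, the probability of a wrong particle at time $kn+1$ is therefore at most

$$
2Kk\,e^{-cn}+4k\,e^{-cN/n}+NK\,12^{-k}.
$$

Take $k=\lceil\sqrt N\rceil$. Empty aisles remain empty, which proves (a) and (b).

Finally, $\mathbb E_\theta\nabla\psi(w_0;z_{1:T})/T\to\bar\ell_\theta\mu_\theta$. By Lemmas 1(b) and 2(a), $\nabla\psi/T$ lies in any fixed neighborhood of this limit with probability at least $1-Ce^{-cT}$. Normalizing a vector and taking its logarithm is continuous at this strictly positive limit. This proves (c). ∎

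## APPENDIX C: PROOF OF THEOREM 2

Fix readings $z_{1:T}$ and two aisles $\theta\ne\theta'$. Define

$$
f_t=A_{t,T+1}1,\qquad H_t^\theta=\max_yf_t(\theta,y),\qquad
\omega_t=\frac{H_1^\theta/H_t^\theta}{H_1^{\theta'}/H_t^{\theta'}}.
$$

Put $c_0=1/\kappa$ under (A4), and $c_0=\min_{y,y'}Q(y,y')$ under (A5).

**Lemma 4:** Suppose $N\ge200/c_0^2$ and

$$
\sum_{t=1}^T\omega_t^{-1/2}>\frac{40\sqrt N}{c_0}. \tag{17}
$$

Then $F_N\ge\frac12e^{-200/c_0^2}(p_{\min}/20)^T$.

**Proof:** Condition on these readings. Put $a_t=f_t1_\theta/H_t^\theta$ and $b_t=f_t1_{\theta'}/H_t^{\theta'}$. Then

$$
c_0\Phi_t(1_\theta)\le\Phi_t(a_t)\le\Phi_t(1_\theta), \tag{18}
$$

and likewise for $b_t$. Under (A4), this follows from Lemma 1(a). Under (A5), it follows because $\Phi_t$ is the image of a probability under $Q$, and $Qa_t\ge c_0$ on aisle $\theta$.

Define $\rho_t=\Phi_t(a_t)/(\omega_t\Phi_t(b_t))$. By (18) and (1),

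$$
\rho_1\le\frac1{c_0},\qquad
\frac{\rho_{t+1}}{\rho_t}=\frac{\eta_t(a_t)/\Phi_t(a_t)}{\eta_t(b_t)/\Phi_t(b_t)}. \tag{19}
$$

Call $t$ *critical* if $m_t:=\min\{\Phi_t(a_t),\Phi_t(b_t)\}<100/(c_0N)$. At a critical time, one of the two aisles has sampling probability at most $100/(c_0^2N)\le1/2$. It receives no particle with probability at least $e^{-200/c_0^2}$.

At a noncritical time, consider $X=a_t/\Phi_t(a_t)-b_t/\Phi_t(b_t)$. Under $\Phi_t$, it has mean zero and $|X|\le1/m_t$. The supports of $a_t$ and $b_t$ are disjoint, so Cauchy–Schwarz and (18) give

$$
\sigma^2:=\Phi_t(X^2)\ge\frac1{\Phi_t(1_\theta)}+\frac1{\Phi_t(1_{\theta'})}\ge\frac{c_0}{m_t}\ge\frac{c_0}{\omega_t\rho_t}.
$$

The Berry–Esseen inequality for identically distributed summands holds with constant $1/2$ [18]. Its error here is at most

$$
\frac{\Phi_t(|X|^3)}{2\sigma^3\sqrt N}\le\frac1{2\sqrt{c_0m_tN}}\le\frac1{20}.
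$$

A standard normal variable is below $-1$ with probability greater than $0.15$. Hence $\eta_t(X)\le-\sigma/\sqrt N$ with probability at least $1/10$. By Markov's inequality, this event and $\eta_t(b_t)\le20\Phi_t(b_t)$ hold together with probability at least $1/20$. Call this a *success*.

After a success, $\eta_t(b_t)>0$, and (19) gives $\rho_{t+1}/\rho_t\le1-\sigma/(20\sqrt N)$. Consequently,

$$
\sqrt{\rho_{t+1}}\le\sqrt{\rho_t}-\frac{\sqrt{c_0}}{40\sqrt{N\omega_t}}.
$$

By (17), successes at all of the first $T$ times are impossible. A run of successes must therefore reach a critical time by time $T$. Thus one of the two aisles becomes empty with probability at least $20^{-T}e^{-200/c_0^2}$.

One fixed aisle accounts for at least half of this probability. Given the readings, the law of the particles does not depend on the true aisle. When that fixed aisle is true, the readings occur with probability at least $p_{\min}^T$. ∎

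To prove Theorem 2, take $T=\lfloor40\sqrt N/c_0\rfloor+1$ and any readings. Exchanging the two aisles replaces $\omega_t$ by $1/\omega_t$. Since $\omega_t^{1/2}+\omega_t^{-1/2}\ge2$, one of the two orders satisfies (17). ∎

## APPENDIX D: PROOF OF THEOREM 3

If aisles 1 and 2 have the same reading law, then $F_N\ge1/2$. Assume otherwise. Let

$$
R_t=\frac{p_1(z_{1:t})}{p_2(z_{1:t})},\qquad
\bar p=\frac1K\sum_\theta p_\theta,\qquad
\tau=\inf\Big\{t:R_t\le\frac1{8N}\Big\}.
$$

By (A2), $R_t\ge p_{\min}R_{t-1}$, so $R_\tau\ge p_{\min}/(8N)$ when $\tau$ is finite. Consider the event

$$
\mathcal E=\{\tau\le N^{1/4},\ \bar p(z_{1:t})\le4p_2(z_{1:t})\text{ for all }t\le\tau\}.
$$

Under $\mathbb P_2$, the first requirement has probability tending to one by Lemma 2(b). The ratio $\bar p/p_2$ is a nonnegative martingale of mean one, so the second has probability at least $3/4$. For large $N$, a change of measure at $\tau$ gives

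$$
\mathbb P_1(\mathcal E)=\mathbb E_2[R_\tau1_{\mathcal E}]\ge\frac{p_{\min}}{16N}. \tag{20}
$$

Fix readings $z_{1:\tau}$ in $\mathcal E$. Apply Lemma 3 with $s=1$ and $t=\tau+1$, and abbreviate $M_r=M_r(1_2)$. Then $M_1=p_2(z_{1:\tau})/K$. The same lemma with terminal time $r$ gives $\mathbb E\Pi_r=\bar p(z_{1:r-1})$.

Stop at the first $r\le\tau$ for which $\Pi_r>\sqrt N\,\bar p(z_{1:r-1})$. By Markov's inequality, such an $r$ exists with probability at most $N^{-1/4}$.

Let $H_r=\max A_{r,t}1_2$. The true likelihood has contrast at most $1/p_{\min}$, so Lemma 1(a) gives $p_2(z_{1:r-1})H_r\le\kappa p_2(z_{1:\tau})$. Before stopping, we therefore have $\Pi_rH_r\le4\kappa K\sqrt N M_1$. By (13), the conditional variance of the next increment is at most

$$
\frac{\Pi_rH_rM_r}N\le\frac{4\kappa KM_1M_r}{\sqrt N}.
$$

Since $\mathbb EM_r=M_1$, the stopped martingale has variance at most $4\kappa KN^{-1/4}M_1^2$. Chebyshev's inequality yields

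$$
\mathbb P(M_t<M_1/2)\le(1+16\kappa K)N^{-1/4}.
$$

Moreover, $\Phi_t(1_1)\le M_t(1_1)/M_t$ and $\mathbb EM_t(1_1)=R_\tau M_1$. The probability that aisle 1 contains a particle at time $t$ is thus at most

$$
(1+16\kappa K)N^{-1/4}+2NR_\tau\le\frac12
$$

for large $N$. Together with (20), this proves (8). ∎

## APPENDIX E: PROOF OF THEOREM 4

Let $P\in\{P_1,P_2\}$ and $P(h)>0$. Put $\chi(\lambda)=\lambda^{-1}\log P(e^{-\lambda h})$, with $\chi(0)=-P(h)$. This function is smooth and, by convexity, nondecreasing. Equation (10) is equivalent to

$$
\mathcal H(u,v):=\chi(vq)+v/2=0.
$$

We have $\mathcal H(u,0)<0$ and $\partial_v\mathcal H\ge1/2$. The root is therefore unique, extends smoothly to $u\in[0,1]$, depends smoothly on $h$, and satisfies $0<v\le2P(h)$. In particular, $I(P,\cdot)$ is continuous on all of $\mathbb R^{\mathcal Z}$.

**Lemma 5:** Fix $h$ with $P(h)>0$. With readings of law $P$ and weights (9), place 1 is lost with probability $\exp(-\sqrt N I(P,h)+O(1))$.

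**Proof:** Write $n=\sqrt N$, and let $U_t$ be the fraction of particles in place 1. Given $U_t=u$ and the reading $z$, $NU_{t+1}$ is binomial with success probability

$$
\tilde u=\frac{ue^{h(z)/n}}{1-u+ue^{h(z)/n}}=u+\frac{qh(z)}n+O(q/N).
$$

Also, $\tilde u(1-\tilde u)=q(1+O(1/n))$. Put $\Delta=U_{t+1}-u$. Expanding the Bernoulli log moment generating function and averaging over $z$ gives

$$
\log\mathbb Ee^{\lambda n\Delta}=\log P(e^{\lambda qh})+\tfrac12\lambda^2q+O(q/n), \tag{21}
$$

uniformly for $u\in[0,1]$ and bounded $\lambda$. Hence $\mathbb E[\cosh(\lambda n\Delta)-1]=O(q)$, and so $\mathbb E[(n\Delta)^2e^{Cn|\Delta|}]=O(q)$ for each fixed $C$.

Let $V(u)=\int_0^uv$. Taylor's formula and $|\Delta|\le1$ give, for $a\in[1/2,2]$,

$$
\big|e^{-an(V(u+\Delta)-V(u))}-e^{-anv(u)\Delta}\big|\le Cn\Delta^2e^{Cn|\Delta|}.
$$

The right side has expectation $O(q/n)$. By (21),

$$
\log\mathbb Ee^{-an(V(u+\Delta)-V(u))}=av(u)q\,\mathcal H(u,av(u))+O(q/n).
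$$

The quantity $\mathcal H(u,av(u))$ has the sign of $a-1$ and magnitude at least $|a-1|\min v/2$. Take $a_\pm=1\pm C_2/n$, with $C_2$ a sufficiently large constant. For large $N$, $e^{-a_-nV(U_t)}$ is then a bounded supermartingale, and $e^{-a_+nV(U_t)}$ is a bounded submartingale.

The chain is absorbed almost surely. Its probability $\pi_0$ of absorption at zero thus satisfies

$$
\mathbb Ee^{-a_+nV(U_1)}-e^{-a_+nV(1)}\le\pi_0\le\mathbb Ee^{-a_-nV(U_1)}.
$$

Both expectations equal $e^{-nV(1/2)+O(1)}$, because $V$ is Lipschitz and $n(U_1-1/2)$ is uniformly sub-Gaussian. Finally, $V(1)=2V(1/2)=2I(P,h)>0$. ∎

*Bounds on $I^*$.* Take $h=\log(P_1/P_2)/\sqrt{2B}$ and $b=\sqrt{B/2}$. For $P_1$, we have $\chi(b)=-B/b=-2b$. Since $q\le1/4$, it follows that $\mathcal H(u,4b)\le0$. Thus $v\ge4b$ and $I(P_1,h)\ge\sqrt{2B}$. The same argument applies to $(P_2,-h)$. This $h$ corresponds to the explicit weights in the theorem.

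For the upper bound, let $R=e^B\sqrt{P_1P_2}$. This is a probability with $\mathrm{KL}(R\|P_1)+\mathrm{KL}(R\|P_2)=2B$. If $R(h)\le0$, Jensen's inequality gives, for $\lambda\ge0$,

$$
\log P_1(e^{-\lambda h})\ge-\lambda R(h)-\mathrm{KL}(R\|P_1)\ge-2B.
$$

Then either $I(P_1,h)=0$, or (10) gives $v\le2\sqrt{B/q}$ and hence $I(P_1,h)\le\pi\sqrt B$. If $R(h)>0$, use $(P_2,-h)$. This proves (12).

*Existence of a maximizer.* If $P(h)>0$ and $h(z)\le-S$ for some $z$, then (10) gives $vqS+v^2q/2\le\log(1/p_{\min})$. Thus $v\le C\min\{(qS)^{-1},q^{-1/2}\}$, whose integral tends to zero as $S\to\infty$. The continuous objective in (11) therefore vanishes at infinity and attains its maximum. Lemma 5, applied to both places, shows that a maximizer achieves exponent $I^*$.

*No sequence of weights does better.* Let $h_N$ correspond to arbitrary weights through (9). By passing to subsequences, it suffices to treat two cases.

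Suppose $S_N=\|h_N\|_\infty\to\infty$. Repeat a reading attaining this norm, and order the places so that $\omega_t=e^{-S_N(t-1)/\sqrt N}$. Here (A5) holds with $c_0=1$. For fixed $\zeta>0$ and $T=2\lceil\zeta\sqrt N\rceil$, the sum in (17) is at least $\zeta\sqrt N e^{\zeta S_N/2}$. Lemma 4 applies for large $N$. Letting $\zeta\to0$ shows that the exponent is zero.

Suppose instead that $h_N\to h$. For $\zeta>\max\{0,-P_1(h)\}$, eventually $h_N\le h+\zeta$. The probability $\tilde u$ increases with both $u$ and $h(z)$. Coupling with common readings and uniform variables shows that place 1 is lost at least as often with $h_N$ as with $h+\zeta$. By Lemma 5, the exponent is at most $I(P_1,h+\zeta)$. Letting $\zeta$ decrease to its lower limit gives $I(P_1,h)$. Symmetrically, the exponent is at most $I(P_2,-h)$. This proves (11).

*Form of a maximizer.* Implicit differentiation gives

$$
\frac{\partial I(P,h)}{\partial h(z)}=P(z)\int_0^{1/2}e^{-vqh(z)}k(u)\,du,\qquad
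k=\frac1{P(e^{-vqh})\,\partial_v\mathcal H}>0.
$$

At a maximizer, both terms in (11) are positive, hence smooth, and a convex combination of their gradients vanishes. Neither gradient is zero. With subscripts referring to the two terms, we obtain a constant $C>0$ such that, for all $z$,

$$
\frac{P_1(z)}{P_2(z)}=C\,\frac{\int_0^{1/2}e^{v_2qh(z)}k_2\,du}{\int_0^{1/2}e^{-v_1qh(z)}k_1\,du}.
$$

The right side is strictly increasing in the value $h(z)$, which completes the proof. ∎
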